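# Merging Variables in Counterfactual Models: The Gap Between the g-Formula and Cross-World Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

The FFRCISTG model, which underlies Single World Intervention Graphs (SWIGs), identifies more than the effects of ordinary interventions, yet it avoids the cross-world assumptions of structural equation models with independent errors (NPSEM-IE). It is known that the model is not preserved when consecutive variables are merged into one. We show that this is the unavoidable price of its intermediate position.

For variables with finite state spaces and positive distributions, consider any class of counterfactual laws that obeys the g-formula and is closed under three operations: running a randomized trial, discarding causally irrelevant detail, and merging consecutive variables. The FFRCISTG is closed under the first two operations, and the NPSEM-IE under all three. We prove that if such a class identifies, in even one DAG, one counterfactual mean that is not a linear combination of do-probabilities, then it satisfies the cross-world independence behind the mediation formula. If it satisfies the SWIG factorization, it identifies exactly the same means as the NPSEM-IE. If membership in it is determined by single-world distributions, it implies no polynomial equality beyond those implied by the g-formula. Finally, for graphs with hidden confounding, we characterize the NPSEM-IE itself by closure under splitting, copying, merging and marginalizing variables.

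## 1 Introduction

A causal directed acyclic graph (DAG) can be read in at least three ways. It may assert only that intervention distributions are given by the g-formula, in the spirit of Dawid (2000). It may assert a non-parametric structural equation model with independent errors (NPSEM-IE; Pearl, 2009). Or it may assert the single-world independences of the Finest Fully Randomized Causally Interpretable Structured Tree Graph (FFRCISTG) of Robins (1986).

Richardson and Robins (2013), henceforth RR, gave the third reading its graphical theory and argued that it offers a middle course. It identifies the effect of treatment on the treated (ETT), and the effects of regimes that depend on the natural value of treatment. It does not identify the pure direct effect (PDE), whose usual identification rests on an untestable independence between different worlds (Robins and Greenland, 1992; Pearl, 2001).

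### The problem of resolution

RR (§6.1.3) also found that an FFRCISTG for two consecutive treatments need not remain one when the pair is regarded as a single treatment. This matters because most recorded variables, such as minutes of exercise or a course of therapy, summarize a sequence of finer events. It is natural to ask whether some other counterfactual model keeps the advantages of the FFRCISTG without depending on how finely the process is described.

We answer this question for finite state spaces and positive distributions. Call a class of counterfactual laws *invariant* if it obeys the g-formula and is closed under randomized trials, under discarding causally irrelevant detail, and under merging consecutive variables. The class need not be defined by independences or by any finite list of assumptions. Our results are as follows.

- **Cross-world independence is the weakest useful assumption** (Theorem 14). An invariant class either identifies no counterfactual mean beyond linear combinations of do-probabilities, in any DAG, or it implies the mediation formula. In particular, it identifies the ETT for a three-valued treatment if and only if it identifies the PDE.
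- **SWIGs at every resolution are as strong as independent errors** (Theorem 16, Corollary 17). In an invariant class, the SWIG factorization for $k$ variables is equivalent to an independence across $k$ worlds. If it holds for all $k$, the class identifies exactly the same means as the NPSEM-IE.
- **No additional equality survives merging** (Theorem 18, Corollary 19). If the FFRCISTG is assumed only at some unspecified finer resolution, it implies no polynomial equality for the recorded variables beyond the g-formula. Hence no invariant class that is testable from single-world distributions identifies any further mean.
- **The NPSEM-IE is determined by closure properties** (Theorem 20). For mixed graphs it is the largest class that respects the marginal independences of the graph and is closed under splitting, copying, merging and marginalizing.

These results do not show that the NPSEM-IE is true in any application. One may instead single out a preferred resolution, as RR (§6.1.4) do. They show that such a choice is necessary for anyone who wants the middle course.

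### Relation to earlier work

Event trees, and the comparison of finer with coarser trees, are due to Robins (1986). Robins and Richardson (2011) introduced a minimal counterfactual model and showed that it does not identify the ETT for a three-valued treatment. Shpitser and Tchetgen Tchetgen (2016) and Yang and Bareinboim (2025) compare particular models within hierarchies of assumptions. Our operations of merging and discarding detail are forms of causal abstraction (Rubenstein et al., 2017; Beckers and Halpern, 2019), and the compatibility of structural models with merging underlies cluster DAGs (Anand et al., 2023). Zhao (2025) argues for the independent-error reading of mixed graphs from a different requirement, namely completeness under latent expansions. Perturbations by parity terms, which we use repeatedly, are a standard device; see Evans (2018).

That merging can turn a single-world assumption into a cross-world one is implicit in the example of RR. What is new here is that the conclusions hold for every invariant class, and that any gain in the identification of means has this consequence.

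## 2 Motivating Examples

### From a cross-world dependence to a single-world dependence

Consider the complete DAG on binary variables $Z, M, Y$, in that order. Let $M(z{=}0)=Y(z{=}1,m{=}0)=U$ for a fair coin $U$, and let the remaining one-step counterfactuals be independent fair coins. This law is an FFRCISTG, because the two copies of $U$ never occur in the same world. RR (§6.1.1) give a similar example.

Now toss a coin. On heads, set $Z=0$ and observe $M$. On tails, set $Z=1$ and $M=0$, and observe $Y$. Define

$$
X=\begin{cases}0&\text{on tails},\\ 1+M&\text{on heads},\end{cases}
\qquad
Y^*=\begin{cases}Y&\text{on tails},\\ \text{a new fair coin}&\text{on heads}.\end{cases}
$$

Described step by step, this trial is again an FFRCISTG. Described by the pair $(X,Y^*)$, it is unconfounded in the sense that $P(Y^*(x)=1)=P(Y^*=1\mid X=x)$ for each $x$. However,

$$
E[Y^*(0)\mid X=1]=0,
$$

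whereas the SWIG for $X\to Y^*$ predicts $1/2$. A dependence that was harmless at one resolution violates ignorability at another.

### From a single-world dependence to a cross-world dependence

Conversely, suppose that $X$ has three values and that $I(X{=}1)$ is correlated with $Y(0)$. Toss a coin $Z$. If $Z=0$, observe $X$ and record $M=I(X{=}1)$. If $Z=1$, set $X=0$ and record $Y^*=Y$. Fill in the unrecorded variable with a new coin. Then $M(z{=}0)$ and $Y^*(z{=}1,m)$ are correlated, which violates cross-world independence.

Three values are needed. For binary $X$, the identity $I(X{=}1)Y(0)=Y(0)-I(X{=}0)Y(0)$ reduces the ETT to do-probabilities.

### Overview

Section 3 defines the models and operations. Section 4 shows that a dependence between worlds can be moved from the system in which it occurs into any other graph. Sections 5–7 draw the consequences, and Section 8 treats hidden confounding. The closure properties of the standard models are verified in the Appendix.

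## 3 Models and changes of description

### 3.1 Systems

**Definition 1.** A *system* consists of a finite rooted tree, with all leaves at the same depth, and jointly distributed random variables $\xi_u$, one for each non-leaf node $u$. The variable $\xi_u$ takes values among the children of $u$, and
$$p(u,c)\equiv P(\xi_u=c)>0\quad\text{for every child } c.$$
Systems with isomorphic trees and the same law are identified. A *model* is a non-empty class of systems.

A node at depth $k$ is a history of the first $k$ variables. The counterfactual $\xi_u$ specifies what would happen next were that history imposed. The depth of the tree is the number of variables.

In §§3–7, a DAG $\mathcal G$ has vertices $1,\dots,K$ in a fixed topological order, each with a finite state space of size at least two. We call a one-step counterfactual $V_i(x)$, where $x$ is a value of the parents of $i$, an *entry*. The entries at vertex $i$ form its *table*, which plays the role of the error term.

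A law for the tables in which each entry has full support defines a system: the history $(v_1,\dots,v_{i-1})$ is extended by $V_i(v_{\mathrm{pa}(i)})$. For a model $\mathcal C$, we write $\mathcal C(\mathcal G)$ for the set of such laws whose system lies in $\mathcal C$.

### 3.2 The standard models

**Definition 2.** A *sequence* is a list of edges $(u_1,c_1),\dots,(u_m,c_m)$ of the tree at strictly increasing depths. Its *event* is $\bigcap_j\{\xi_{u_j}=c_j\}$. There is a *switch* after position $j<m$ if $u_{j+1}$ is not at or below $c_j$. An *$n$-world sequence* is one with at most $n-1$ switches.

Deleting edges from a sequence does not increase the number of switches.

**Definition 3.**

(i) The NPSEM-IE model $\mathcal I$ requires that the collections $\{\xi_u: u\text{ at depth }k\}$, $k=0,1,\dots$, be mutually independent.

(ii) The FFRCISTG model $\mathcal F$ requires that the $\xi_u$ along each path from the root be mutually independent.

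(iii) For $1\le n\le\infty$, the model $\mathcal W_n$ requires that every $n$-world sequence satisfy
$$
P\Big(\bigcap_j\{\xi_{u_j}=c_j\}\Big)=\prod_j p(u_j,c_j). \tag{1}
$$

We have $\mathcal I\subseteq\mathcal W_\infty\subseteq\mathcal F\subseteq\mathcal W_1$. On a DAG, (ii) is Definition 2 of RR. The event of a one-world sequence has the form
$$
\{V_i(v_{\mathrm{pa}(i)})=v_i\text{ for all } i\in A\}. \tag{2}
$$
Its probability is the *do-probability* that the variables in $A$ take the values $v_A$ when all other variables are set according to $v$. Thus $\mathcal W_1$ asserts exactly the g-formula. The model $\mathcal W_\infty$ asserts the independences used for the edge g-formula of Shpitser and Tchetgen Tchetgen (2016).

### 3.3 Three operations

**Definition 4 (Trial).** A *trial* on a system $S$ is a system $S'$ together with a map $\varphi$ from its nodes to those of $S$, such that $\varphi(w')$ is at or below $\varphi(w)$ whenever $w'$ is a child of $w$. Each non-terminal depth of $S'$ is of one of two kinds.

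(i) *Randomization steps.* The collections of variables $\xi'_w$ at these steps are independent of one another and of $S$.

(ii) *Observation steps.* These are assigned strictly increasing depths of $S$. A node $w$ at such a step may have a single child. Otherwise $\varphi(w)$ has the assigned depth, $w$ has one child $w_c$ for each child $c$ of $\varphi(w)$, the node $\varphi(w_c)$ is at or below $c$, and $\xi'_w=w_c$ exactly when $\xi_{\varphi(w)}=c$.

In words, $\varphi$ records the history of a subject. The experimenter tosses coins, observes variables, and moves the subject down the tree by intervention. Each variable can be observed at only one scheduled step, while interventions may be made between any two steps. No variable is both observed and overridden.

**Definition 5 (Lumping).** A system $S'$ is a *lumping* of $S$ if there is a surjection $\tau$ between their nodes that preserves depth and the parent relation and satisfies $\tau(\xi_u)=\xi'_{\tau(u)}$ almost surely, for every $u$.

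Thus histories are identified only if they lead, for almost every individual, to the same recorded future.

**Definition 6 (Merging).** To *merge* two consecutive variables of a system in $\mathcal W_1$, delete the nodes at one intermediate depth, join each node $u$ at the preceding depth to its grandchildren, and put $\xi'_u=\xi_{\xi_u}$.

**Definition 7.** A model $\mathcal C$ is *invariant* if $\mathcal C\subseteq\mathcal W_1$ and $\mathcal C$ is closed under trials, lumping and merging. Its *order* is $\sup\{n:\mathcal C\subseteq\mathcal W_n\}$.

**Proposition 8.** *The models $\mathcal I$ and $\mathcal W_n$, $1\le n\le\infty$, are invariant. The model $\mathcal F$ is closed under trials and lumping. Every invariant model contains $\mathcal I$.*

The proof is in the Appendix. Merging is therefore the only requirement that the FFRCISTG fails.

### 3.4 Identification

The *kernel* $p$ of a law in $\mathcal W_1(\mathcal G)$ is the collection of marginal laws $p_e$ of its entries $e$. By (1) and positivity, the kernel and the factual distribution determine each other. Let $Q_p$ be the law with kernel $p$ under which all entries are independent, and let $E_p$ denote expectation under $Q_p$. This law belongs to every invariant model.

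**Definition 9.** A *counterfactual mean* is an expectation $E[f]$, where $f$ is a real function of the entries. It is *identified* in $\mathcal C$ if it is a function of the kernel on $\mathcal C(\mathcal G)$.

By recursive substitution, this covers the probability of any event involving nested or cross-world counterfactuals, and any linear contrast of such probabilities.

Let $\mathcal L_n(\mathcal G)$ be the linear span of the indicators of the events of $n$-world sequences, including the empty sequence. If $\mathcal C\subseteq\mathcal W_n$ and $f\in\mathcal L_n(\mathcal G)$, then $E[f]=E_p[f]$ is identified. The means with $f\in\mathcal L_1(\mathcal G)$ are the linear combinations of do-probabilities.

Often the data are only a function $D(p)$ of the kernel. Examples are the observed margin when some vertices are hidden, or a list of experimental distributions.

**Proposition 10.** *Two invariant models that identify the same means in $\mathcal G$ also identify the same means from any data $D(p)$.*

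*Proof:* Each model contains every $Q_p$. So in either model, $E[f]$ is a function of $D(p)$ if and only if it is identified and $E_p[f]$ is a function of $D(p)$. The second condition does not involve the model. □

## 4 Moving a dependence between graphs

### 4.1 Transplantation

Call one-world sequences $E_0,\dots,E_n$ of a system *consecutive* if their concatenation is a sequence. Let $B_j$ be the indicator of the event of $E_j$. An experiment can measure any one $B_j$ on a subject, though perhaps not two of them. The next lemma shows that this suffices to place all of them in the tables of a new graph.

**Lemma 11.** *Let $\mathcal C$ be invariant, and let $B_0,\dots,B_n$ arise in this way from a system $S\in\mathcal C$. Let $\mathcal G$ be a DAG with distinguished vertices $i_0<\dots<i_n$. Let $R_1,\dots,R_K$ be finite-valued random variables, independent of each other and of $S$. Define tables by*
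$$
V_{i_j}(x)=g_{i_j}(x,R_{i_j},B_j),\qquad V_i(x)=g_i(x,R_i)\ \text{ for other } i .
$$
*Say that an assignment $v$ to all vertices* consults *$B_j$ if, for some $r$ and $b$,*
$$
v_{i_j}=g_{i_j}(v_{\mathrm{pa}(i_j)},r,b)\ne g_{i_j}(v_{\mathrm{pa}(i_j)},r,1-b).
$$
*If every entry has full support and no assignment consults two of the $B_j$, then the law of the tables lies in $\mathcal C(\mathcal G)$.*

*Proof:* We construct a trial on $S$ that computes values $v_1,v_2,\dots$ in turn, starting with the subject at the root. For vertex $i$ there is a randomization step that draws $R_i$, the same random variable being used at every node of that step. If $i$ is not distinguished, this determines $v_i$.

If $i=i_j$, there follows one observation step for each edge of $E_j$, assigned the depth of that edge. At a history for which $g_i(v_{\mathrm{pa}(i)},R_i,\cdot)$ is constant, $v_i$ is already determined. All these steps then have a single child and the subject is not moved.

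At any other history the subject is still at the root. For otherwise an earlier $B_{j'}$ was needed, and any completion of the history would give an assignment consulting both $B_{j'}$ and $B_j$. We may therefore move the subject to the upper node of the first edge of $E_j$ and observe. As long as the subject takes the prescribed edge, we move it to the upper node of the next edge and observe again. This is possible because $E_j$ has no switch. After a failure, the remaining steps have a single child. The outcome reveals $B_j$, and so determines $v_i$.

Now merge the steps belonging to each vertex, and map each resulting history to the values $(v_1,\dots,v_i)$ that it determines. From any node mapped to $(v_1,\dots,v_{i-1})$, the next value is almost surely $V_i(v_{\mathrm{pa}(i)})$. By full support the map is surjective. It is therefore a lumping onto the required system. □

### 4.2 Exclusive contrasts

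A *contrast* $s=(e;c,c')$ consists of an entry $e=V_i(x)$ and two distinct values of vertex $i$. Define
$$
\Delta_s f=f|_{e=c}-f|_{e=c'} .
$$
An assignment $v$ *meets* $s$ if $v_{\mathrm{pa}(i)}=x$ and $v_i\in\{c,c'\}$. Two contrasts at distinct entries are *exclusive* if no assignment meets both.

For example, $(M(0);1,0)$ and $(Y(1,1);1,0)$ are exclusive in the mediation graph, because they require different values of $Z$. In $X\to Y$, the contrasts $(X;1,2)$ and $(Y(0);1,0)$ are also exclusive, although both entries lie on one SWIG. Exclusivity is the feature that the two examples of §2 have in common.

**Lemma 12.** *Let $\mathcal C$ be invariant of order $n$, and let $E[f]$ be identified in $\mathcal C$.*

*(i) $\Delta_s\Delta_{s'}f=0$ whenever $s$ and $s'$ are at distinct entries of the same table.*

*(ii) If $n<\infty$, then $\Delta_{s_0}\cdots\Delta_{s_n}f=0$ whenever $s_0,\dots,s_n$ are pairwise exclusive contrasts at distinct vertices.*

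*Proof:* For $s=(e;c,c')$ write $d_s=\delta_c-\delta_{c'}$, a difference of point masses. Fix a positive kernel $p$.

(i) Let $e,e'$ be the two entries. In $Q_p$, replace their joint law by $p_e\otimes p_{e'}+t\,d_s\otimes d_{s'}$, with $t>0$ small. The result is an NPSEM-IE with kernel $p$, and the mean changes by $tE_p[\Delta_s\Delta_{s'}f]$. This quantity must vanish for every positive $p$. Letting $p$ tend to point masses gives the claim.

(ii) Since $\mathcal C\subseteq\mathcal W_n$ and $\mathcal C\not\subseteq\mathcal W_{n+1}$, some system in $\mathcal C$ has a sequence with exactly $n$ switches that violates (1). Cut it at the switches into $E_0,\dots,E_n$, and put $\beta_j=E[B_j]$. Every proper subfamily of the $E_j$ concatenates to an $n$-world sequence. Hence any $n$ of the $B_j$ are independent, while
$$
\theta\equiv E\Big[\prod_{j=0}^n(B_j-\beta_j)\Big]=E\Big[\prod_{j=0}^nB_j\Big]-\prod_{j=0}^n\beta_j\ne0 .
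$$

Number the contrasts $s_j=(e_j;c_j,c_j')$ in the order of their vertices. Generate all entries independently given the $B_j$. An entry $e$ other than the $e_j$ has law $p_e$. With a small probability $t$, the entry $e_j$ is set to $c_j$ if $B_j=1$ and to $c'_j$ if $B_j=0$. With the remaining probability it is drawn from the law
$$
\big(p_{e_j}-t\beta_j\delta_{c_j}-t(1-\beta_j)\delta_{c_j'}\big)/(1-t).
$$
An assignment consults $B_j$ only if it meets $s_j$. By Lemma 11, the resulting law lies in $\mathcal C(\mathcal G)$.

The conditional law of $e_j$ is $p_{e_j}+t(B_j-\beta_j)d_{s_j}$, so the kernel is $p$. Expand the product of these conditional laws. Each term involving a non-empty proper subset of the $B_j$ has expectation zero, and so
$$
E[f]=E_p[f]+\theta\,t^{n+1}E_p[\Delta_{s_0}\cdots\Delta_{s_n}f].
$$
We conclude as in (i). □

### 4.3 The means that are given by do-probabilities

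Let $H_e$ be the space of functions of the entry $e$ whose values sum to zero. Every $f$ has a unique analysis-of-variance decomposition
$$
f=\sum_U f_U,\qquad f_U\in\bigotimes_{e\in U}H_e,
$$
where $U$ ranges over sets of entries. For contrasts at distinct entries,
$$
\Delta_{s_0}\cdots\Delta_{s_n}f=0\quad\Longrightarrow\quad\Delta_{s_0}\cdots\Delta_{s_n}f_U=0\ \text{ for every }U. \tag{3}
$$
Indeed, the image of $f_U$ is zero unless $U$ contains all these entries. If it does, the image lies in the summand indexed by $U$ with these entries removed, and these summands are distinct.

**Lemma 13.** *We have $f\in\mathcal L_1(\mathcal G)$ if and only if $\Delta_s\Delta_{s'}f=0$ for every exclusive pair $s,s'$.*

*Proof:* The indicator of (2) is annihilated by $\Delta_s$ unless $v$ meets $s$. This proves necessity.

For sufficiency, consider a non-zero component $f_U$. Suppose that two entries of $U$ assign different values to a common parent, as two entries of the same table always do. Then all contrasts at these two entries are exclusive. The differences at an entry $e$ separate the elements of $H_e$, so (3) gives $f_U=0$, a contradiction. Hence $U$ has at most one entry per table, and the arguments of its entries define a consistent assignment $v$ on the union $P$ of their parent sets.

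Suppose that $e\in U$ belongs to a vertex $i\in P$, and let $e'\in U$ be an entry having $i$ as a parent. A contrast at $e$ whose two values both differ from $v_i$ is exclusive with every contrast at $e'$. By (3), it annihilates $f_U$. As a function of $e$, therefore, $f_U$ is constant away from $v_i$, and so it is a multiple of the centered indicator of $\{e=v_i\}$.

At a vertex $i\notin P$, the space $H_e$ is spanned by centered indicators, and we are free to choose $v_i$. It follows that $f_U$ is a linear combination of products of centered indicators, each product being consistent with one assignment. Expanding these products gives indicators of events (2). □

For a single table, Lemma 13 is the familiar condition that an identified function of potential outcomes be additive; see Koch and Imai (2026) for a recent treatment.

## 5 Cross-world independence is the weakest useful assumption

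We refer to two graphs. The *treatment graph* is $X\to Y$, with $X\in\{0,1,2\}$ and $Y$ binary, and
$$\mathrm{ETT}=E[Y(1)-Y(0)\mid X=1].$$
The *mediation graph* is the complete DAG on binary $Z,M,Y$, and
$$\mathrm{PDE}=E[Y(1,M(0))-Y(0,M(0))].$$

**Theorem 14.** *For an invariant model $\mathcal C$ the following are equivalent.*

*(a) In some DAG $\mathcal G$, the model identifies some mean $E[f]$ with $f\notin\mathcal L_1(\mathcal G)$.*

*(b) In the treatment graph, every law in the model satisfies $X\perp\!\!\!\perp Y(x)$ for all $x$.*

*(c) In the treatment graph, the ETT is identified.*

*(d) In the mediation graph, every law in the model satisfies $M(z')\perp\!\!\!\perp Y(z,m)$ for all $z,z',m$.*

*(e) In the mediation graph, the PDE is identified.*

*(f) $\mathcal C\subseteq\mathcal W_2$.*

*If they fail, then in every DAG, and from any data $D(p)$, the model identifies exactly the means identified by $\mathcal W_1$.*

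*Proof:* Assume (f). Any two edges at different depths form a two-world sequence, so (b) and (d) hold. Statement (b) implies (c), and (d) implies (e).

Next, each of (c) and (e) implies (a). For (c), the product $P(X=1)\cdot\mathrm{ETT}$ is the mean of $I(X{=}1)(Y(1)-Y(0))$. This function is not annihilated by the exclusive pair $(X;1,2)$, $(Y(0);1,0)$. For (e), the function $Y(1,M(0))-Y(0,M(0))$ is not annihilated by the exclusive pair $(M(0);1,0)$, $(Y(1,1);1,0)$. By Lemma 13, neither function lies in $\mathcal L_1$.

Finally suppose that (f) fails, so that $\mathcal C$ has order one. Let $E[f]$ be identified in any DAG $\mathcal G$. By Lemma 12, $f$ is annihilated by every exclusive pair, whether the two contrasts lie at the same vertex or at different vertices. Lemma 13 gives $f\in\mathcal L_1(\mathcal G)$, so (a) fails.

The model $\mathcal W_1$ is itself invariant, and it has order one by the first example of §2. The last assertion therefore follows from Proposition 10. □

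Condition (b) is ordinary weak ignorability, and is usually regarded as innocuous. Condition (d) is the disputed assumption of mediation analysis. For invariant models the two are the same assumption.

### 5.1 Approximate versions

The equivalence also holds quantitatively. Let $\delta(\mathcal C)$ be the supremum of $|\mathrm{Cov}(B_0,B_1)|$ over all systems in $\mathcal C$ and all pairs of consecutive one-world sequences.

**Proposition 15.** *Let $\mathcal C$ be invariant. In the treatment graph, the supremum of $|\mathrm{Cov}(I(X{=}1),Y(0))|$ over the model is $\delta(\mathcal C)$. In the mediation graph, the supremum of the absolute error of the mediation formula for the PDE is $2\delta(\mathcal C)$.*

*Proof:* The error of the mediation formula is
$$
\mathrm{Cov}(M(0),Y(1,1))-\mathrm{Cov}(M(0),Y(1,0)).
$$
Both upper bounds now follow from the definition of $\delta$.

For the lower bounds, take correlated $B_0,B_1$. In the mediation graph put $M(0)=B_0$, $Y(1,1)=B_1$ and $Y(1,0)=1-B_1$. In the treatment graph put $Y(0)=B_1$, and let $X=0$ with probability $\varepsilon$ and $X=2-B_0$ otherwise. Let all other entries be independent fair coins. Lemma 11 applies in both cases. The two quantities are $2\,\mathrm{Cov}(B_0,B_1)$ and $(1-\varepsilon)\mathrm{Cov}(B_0,B_1)$, respectively. □

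## 6 The price of the SWIG factorization

We now determine which single-world identification results hold in a given invariant model. Call $E[f]$ a *single-world mean* if $f$ is a sum of functions, each of which depends only on the entries $\{V_i(v_{\mathrm{pa}(i)})\}_i$ for one assignment $v$. The FFRCISTG identifies all such means.

An example is the exercise regime of RR (§5.1), applied repeatedly. Take the complete DAG on treatments $A_1,\dots,A_k\in\{0,1,2\}$ followed by a binary outcome $Y$. The *floor regime* replaces each natural dose $a$ by $a^+=\max(a,1)$. Its outcome is
$$
f_k=\sum_{a_1,\dots,a_k}Y(a_1^+,\dots,a_k^+)\prod_{j=1}^k I\big(A_j(a_1^+,\dots,a_{j-1}^+)=a_j\big).
$$

**Theorem 16.** *Let $\mathcal C$ be invariant of order $n$.*

*(i) In a complete DAG $\mathcal G$, a single-world mean $E[f]$ is identified if and only if $f\in\mathcal L_n(\mathcal G)$.*

*(ii) For each $k\ge1$, the following are equivalent: $n\ge k+1$; every system in $\mathcal C$ with $k+1$ variables is an FFRCISTG; the mean $E[f_k]$ is identified.*

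*Moreover, every order $n\in\{1,2,\dots,\infty\}$ occurs.*

*Proof:* (i) Sufficiency was noted in §3.4, and the case $n=\infty$ is immediate. So let $n<\infty$ and let $E[f]$ be identified.

Each non-zero component $f_U$ has its entries on one path, and we may assume that $U$ is non-empty. Since the DAG is complete, the last entry of $U$ specifies a value $v_e$ for the vertex of each earlier entry $e$. For these earlier entries write
$$
H_e=\Lambda_e\oplus N_e ,
$$
where $\Lambda_e$ is spanned by the centered indicator of $v_e$, and $N_e$ consists of the functions in $H_e$ that vanish at $v_e$.

Choose any set $J$ of $n$ earlier entries. At each $e\in J$ take a contrast avoiding $v_e$, and take any contrast at the last entry. These $n+1$ contrasts are pairwise exclusive. By Lemma 12 and (3), their product annihilates $f_U$. Contrasts avoiding $v_e$ annihilate $\Lambda_e$ and separate the elements of $N_e$. Hence $f_U$ has no component with factors $N_e$ at all $e\in J$.

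Every component of $f_U$ therefore has at most $n-1$ factors $N_e$. When it is expanded in indicators of sequences, a switch can occur only after an entry carrying such a factor. Thus $f_U\in\mathcal L_n(\mathcal G)$.

(ii) A sequence in a system with $k+1$ variables has at most $k$ switches, so the first condition implies the second. The second implies the third, because $E[f_k]$ is a single-world mean.

Suppose that $n\le k$. The contrasts $(A_j(1,\dots,1);0,2)$ for $j=1,\dots,n$, together with $(Y(1,\dots,1);1,0)$, are pairwise exclusive. Applying them to $f_k$ gives
$$\prod_{j=n+1}^k I\big(A_j(1,\dots,1)\le1\big),$$
which is not the zero function. By Lemma 12, $E[f_k]$ is not identified.

For the final assertion, $\mathcal I$ has infinite order, and it suffices to show that $\mathcal W_n\not\subseteq\mathcal W_{n+1}$. Take the complete DAG on $n+1$ three-valued variables. Let $\chi(0)=0$, $\chi(1)=1$ and $\chi(2)=-1$. Give the entries the density
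$$1+\prod_{i=1}^{n+1}\chi\big(V_i(0,\dots,0)\big)$$
with respect to the uniform law. A sequence violates (1) exactly when it contains all $n+1$ of these entries, each with a non-zero value. Such a sequence has $n$ switches. □

**Corollary 17.** *For an invariant model $\mathcal C$ the following are equivalent.*

*(a) $\mathcal C\subseteq\mathcal F$.*

*(b) The mean under the floor regime is identified for every $k$.*

*(c) $\mathcal C\subseteq\mathcal W_\infty$.*

*(d) In every DAG, and from any data $D(p)$, $\mathcal C$ identifies exactly the same means as the NPSEM-IE.*

*Proof:* Statements (a)–(c) are equivalent by Theorem 16(ii), and (d) implies (b).

Assume (c), and let $E[f]$ be identified. By Lemma 12(i) and (3), no component of $f$ involves two entries of one table. Hence $f\in\mathcal L_\infty(\mathcal G)$, and conversely all such means are identified. The same argument applies to $\mathcal I$. Proposition 10 now gives (d). □

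Thus an invariant model that licenses the extended g-formula for all natural-value regimes also licenses every identification result for means, including path-specific effects, that holds under independent errors.

## 7 What remains of the FFRCISTG after merging

Corollary 17 describes the result of strengthening the FFRCISTG until it is invariant. We may instead weaken it, by assuming only that the recorded variables summarize some finer FFRCISTG.

**Theorem 18.** *Let $Q\in\mathcal W_1(\mathcal G)$ have kernel $p$. For all sufficiently small $t>0$, the law $Q_t=(1-t)Q_p+tQ$ is obtained by merging and lumping from an FFRCISTG with two steps per vertex.*

*Consequently, if $\mathcal C$ is invariant and contains $\mathcal F$, then every polynomial equality in the joint probabilities of the entries that holds on $\mathcal C(\mathcal G)$ also holds on $\mathcal W_1(\mathcal G)$.*

*Proof:* Fix an ordering of each pair of values, so that pairs of values at an entry correspond to contrasts. Let $\Sigma$ be the family of all sets $\sigma$ of contrasts at distinct entries that contain an exclusive pair. Write $\Delta_\sigma=\prod_{s\in\sigma}\Delta_s$.

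At each entry $e$, the law $p_e$ and the differences $d_s$ span all signed measures. So for an exclusive pair $s,s'$, we have $\Delta_s\Delta_{s'}f=0$ if and only if $E_p[\Delta_\sigma f]=0$ for all $\sigma\in\Sigma$ containing $s$ and $s'$. By Lemma 13, the functionals $f\mapsto E_p[\Delta_\sigma f]$, $\sigma\in\Sigma$, therefore have common null space $\mathcal L_1(\mathcal G)$. Since $Q$ and $Q_p$ agree on this space, there are constants $a_\sigma$ such that, for all $f$,
$$
E_Q[f]-E_p[f]=\sum_{\sigma\in\Sigma}a_\sigma E_p[\Delta_\sigma f]. \tag{4}
$$

We refine each entry into the choice of a shortlist of two values, followed by a choice from the shortlist. For an entry $e$ with $m$ values, let $\Pi_e$ be a random contrast at $e$. For each contrast $s=(e;c,c')$, let $\eta_s\in\{c,c'\}$ be a further random variable. Start with all these variables independent, and with
$$
P(\Pi_e=s)=\pi_s\equiv\frac{p_e(c)+p_e(c')}{m-1},\qquad
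P(\eta_s=c)=\frac{p_e(c)}{p_e(c)+p_e(c')} .
$$
The entries defined by $e=\eta_{\Pi_e}$ then have law $Q_p$.

Keep the $\Pi_e$ independent of each other and of the $\eta_s$, and add to the joint law of the $\eta_s$ the signed measure
$$
t\sum_{\sigma\in\Sigma}\frac{a_\sigma}{\prod_{s\in\sigma}\pi_s}\ \bigotimes_{s\in\sigma}d_s\ \otimes\ \bigotimes_{s\notin\sigma}\mathrm{Law}(\eta_s). \tag{5}
$$
For small $t$ the result is a probability distribution. The term indexed by $\sigma$ contributes to the law of the entries only when every $s\in\sigma$ is shortlisted, since otherwise some $d_s$ is summed out. Its contribution to the mean of $f$ is thus $t\,a_\sigma E_p[\Delta_\sigma f]$. By (4), the entries now have law $Q_t$.

Consider the tree with two steps for each vertex. The first step reads $\Pi_e$, for the entry $e$ selected by the preceding values. The second reads $\eta_s$, for the shortlist $s$ recorded in the history.

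Along any path from the root to a leaf, all the contrasts $s$ whose $\eta_s$ are read are met by the resulting assignment. They therefore contain no exclusive pair, and every term of (5) vanishes in their margin. So the variables along the path are independent, and this system is an FFRCISTG. Merging each pair of steps and then discarding the shortlists gives $Q_t$.

For the last assertion, a polynomial that vanishes on $\mathcal C(\mathcal G)$ vanishes at $Q_t$ for all small $t$. Hence it vanishes at $t=1$. □

Polynomial equalities include all conditional independences among counterfactuals. They also cover the identification of conditional means: if $E[f\mid A]$ is identified, then $E_Q[fI_A]\,Q_p(A)=E_p[fI_A]\,Q(A)$ on the model. The theorem makes no claim about inequalities.

### 7.1 Three properties, of which a model can have only two

Call a model *testable* if membership depends only on the joint laws of the $\xi_u$ along paths from the root. These are the laws revealed by ideal experiments in which each natural value is recorded and then overridden (Shpitser et al., 2020). Call a model *informative* if it identifies, in some DAG $\mathcal G$, a mean with $f\notin\mathcal L_1(\mathcal G)$.

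**Corollary 19.** *No model is testable, informative and invariant. Any two of these properties are compatible.*

*Proof:* An invariant model contains $\mathcal I$. Every FFRCISTG has the same laws along paths as the system with the same edge probabilities and all $\xi_u$ independent. So a testable invariant model contains $\mathcal F$. By the first example of §2 it violates Theorem 14(d), and hence it is not informative.

For the second assertion, $\mathcal F$ is testable and informative, $\mathcal I$ is informative and invariant, and $\mathcal W_1$ is testable and invariant. □

## 8 Hidden variables and a characterization of the NPSEM-IE

Corollary 17 yields the independence of one entry from each table. We now show that if variables may also be marginalized, the whole tables must be independent.

Marginalizing creates confounding, so in this section we use acyclic directed mixed graphs. A *mixed-graph model* is a class of pairs $(\mathcal G,Q)$, where $\mathcal G$ is such a graph, with finite state spaces, and $Q$ is a law for its tables. Positivity is not required.

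Random objects indexed by the vertices *respect* $\mathcal G$ if those indexed by $A$ are independent of those indexed by $B$ whenever $A$ and $B$ are disjoint and no bidirected edge joins them. The *NPSEM-IE* consists of the pairs whose tables respect the graph. This is the model advocated by Zhao (2025); for the equivalence with the global Markov property of the bidirected part, see Richardson (2003). On a DAG it says that the tables are mutually independent.

We consider four operations.

1. *Splitting* a vertex $i$ adds a root $i^+$, uniformly distributed on the state space of $i$ and independent of everything else, which takes over the outgoing directed edges of $i$. This is the construction of RR (§5.4) for a randomized regime.
2. *Copying* $i$ adds a child of $i$ that equals its parent.
3. *Merging* two vertices replaces them by one vertex that records both values and inherits their edges. Its table is obtained by recursive substitution. The resulting graph must be acyclic.
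4. *Marginalizing* $h$ substitutes its table into those of its children and takes the latent projection. Each $a\to h\to c$ gives $a\to c$, while each $a\leftrightarrow h\to c$ or $a\leftarrow h\to c$, with $a\ne c$, gives $a\leftrightarrow c$.

Call a mixed-graph model *sound* if, for each member with no directed edges, the factual variables respect the graph. This requirement concerns observed distributions only.

**Theorem 20.** *The NPSEM-IE is the largest sound mixed-graph model closed under splitting, copying, merging and marginalizing.*

*Proof:* The NPSEM-IE is sound. Splitting and copying add an independent or a constant table. After merging or marginalizing, each new table is a function of a set of old tables. For two new vertices that are not joined by a bidirected edge, these sets are disjoint and are not joined by a bidirected edge in the old graph. Hence the NPSEM-IE is closed under all four operations.

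Now let $(\mathcal G,Q)$ belong to a sound and closed model.

*Step 1: any selection of one entry from each table respects $\mathcal G$.* Split every vertex, and merge the new roots into one root $R^1$, which is a uniformly distributed assignment to all the original vertices. The original vertices now have no children, and no parent other than $R^1$.

Merge $R^1$ with vertex $1$. The merged vertex has no parents, and its value is $C_1=(R^1,V_1(R^1))$, where $V_1$ reads the components belonging to its original parents. Split this vertex. The remaining original vertices now read their arguments from a new independent root $R^2$. Merge $R^2$ with vertex $2$, and continue in the same way.

After the last merge there are no directed edges, and the bidirected edges are those of $\mathcal G$. The variables are $C_i=(R^i,V_i(R^i))$, where the $R^i$ are uniform, independent of each other and independent of the tables. By soundness the $C_i$ respect $\mathcal G$. Conditioning on a value of each $R^i$ preserves these independences, since each conditioning event concerns a single $C_i$. The values can be chosen to select any entry from each table.

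*Step 2: the tables respect $\mathcal G$.* Start again from $(\mathcal G,Q)$, and split every vertex. Copy each original vertex $i$ as many times as its table has entries, and then marginalize $i$. Each copy of $i$ now has the table of $i$. Copies of distinct vertices $i$ and $j$ are joined by a bidirected edge exactly when $i\leftrightarrow j$ in $\mathcal G$.

Apply Step 1 to this new pair, selecting a different entry from each copy of $i$. The entries selected from the copies of $i$ make up its entire table, which proves the claim. □

Here too, merging is the only operation at issue. Consider the single-world model, in which $\{V_i(v_{\mathrm{pa}(i)})\}_i$ respects the graph for each $v$. It is sound, and it is clearly closed under splitting and copying.

It is also closed under marginalizing a vertex $h$. Let $A$ and $B$ be disjoint and not joined by a bidirected edge in the projection. At most one of them, say $A$, contains a child of $h$, and if neither does there is nothing to prove. Otherwise no bidirected edge joins $A\cup\{h\}$ to $B$ in the original graph. The required independence then follows by summing over the value of $V_h(v_{\mathrm{pa}(h)})$, on which the entries of $B$ do not depend as an argument.

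## A Proof of Proposition 8

### A.1 Trials

For $\mathcal I$, each step of a trial is a function of its own source of randomness, which is either a randomization or one depth of the original system. These sources are independent.

For $\mathcal F$, the nodes $\varphi(w)$ observed along a path of the trial lie at distinct depths on one path of the original tree. Their variables are independent of each other and of the randomizations.

For $\mathcal W_n$, take an $n$-world sequence of the trial. Edges at randomization steps factor out of its probability, and edges from nodes with a single child have probability one. The remaining edges $(w,w_c)$ correspond to a sequence of edges $(\varphi(w),c)$ of the original system. This sequence has no more switches, because $\varphi(w')$ is at or below $c$ whenever $w'$ is at or below $w_c$. Thus (1) holds.

Finally, every member of $\mathcal I$ is a trial, on any system, that consists of randomization steps alone. So every invariant model contains $\mathcal I$.

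### A.2 Lumping

Every child of $\tau(u)$ is the image of a child of $u$, since $\tau(\xi_u)$ equals it with positive probability. Hence any path downward from $\tau(u)$ lifts to a path downward from $u$.

For $\mathcal F$, the variables along a path of the lumped system are separate functions of the variables along a lift of that path. For $\mathcal I$, each lumped depth is a function of the corresponding original depth.

For $\mathcal W_n$, let $(u'_j,c'_j)$, $j=1,\dots,m$, be an $n$-world sequence of the lumped system. Choose a lift $u_1$ of $u_1'$. Recursively, for each child $c_j$ of $u_j$ with $\tau(c_j)=c_j'$, choose a lift $u_{j+1}$ of $u'_{j+1}$, taking it at or below $c_j$ if there is no switch after position $j$.

Up to a null set, the event of the given sequence is the disjoint union of the events of these lifted sequences. Each of them is an $n$-world sequence and so satisfies (1). Sum the resulting products over $c_m$, then $c_{m-1}$, and so on. The $j$th sum contributes the factor $P(\xi'_{u_j'}=c_j')$, whichever lift $u_j$ was chosen. This gives (1) for the lumped system.

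### A.3 Merging

For $\mathcal I$, the merged depth is a function of two original depths, which are jointly independent of all the others.

For $\mathcal W_n$, the event of a merged edge is the intersection of the events of two original edges with no switch between them. By (1), its probability is the product of their probabilities. Replacing a merged edge by these two edges leaves the number of switches in any sequence unchanged, so (1) is preserved. □
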